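# On the Rate of Convergence of Optimal Points in the Penalty Method

Claude

*Autonomous unpublished manuscript*

This note concerns the distance between the optimal points of the convex problem

$$\max\{(c,x)\mid f_j(x)\le 0,\ j=1,\dots,l\}$$

and those of the problem in which some or all constraints are replaced by quadratic penalties with coefficients $K_j$. Put $\kappa=\min K_j$. For regular problems, Eremin ⁽¹⁾ showed that the optimal values differ by $O(1/\kappa)$. For optimal points he gave the same order only when all constraints are linear, the case covered by Hoffman's inequality ⁽²⁾. We ask for which nonlinear functions the points still converge as fast as the values, however degenerate the optimum may be.

For nonlinear problems the order $1/\kappa$ is known under second-order sufficient conditions. This goes back to Polyak ⁽³⁾, and Izmailov and Solodov ⁽⁴⁾ weakened the accompanying regularity assumptions. Without second-order conditions, the usual tool is an error bound for the optimal set. For convex quadratic constraints, the bound of Wang and Pang ⁽⁵⁾ gives the order $\kappa^{-1/2^{\nu}}$, where the degree of singularity $\nu$ can grow linearly with the dimension. For separable convex constraints there may be no power error bound at all.

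We answer the question by a condition on the gradient of each function separately, called the cone condition. All convex quadratic functions and all differentiable separable convex functions satisfy it. For solvable problems with Lagrange multipliers, the results are as follows.

- Under the cone condition, every optimal point is within $O(1/\kappa)$ of *some* optimal point of the penalized problem (Theorem 1). When the latter is unique, this is the order obtained by Eremin for linear constraints.
- When it is not unique, some optimal points may converge slowly. A lexicographic minimax point still has the full rate, provided the optimal set is bounded and the constraints are also faithfully convex, for example analytic (Theorem 2).
- Any function that violates the cone condition destroys the estimate in some problem whose other constraints are linear (Theorem 3). For convex polynomials of degree four, the order can be exponentially small in the dimension (Theorem 4).

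The main tool is a form of Hoffman's inequality in which the point is fixed and the right-hand side varies. It yields the property called inner calmness, which is familiar for convex polyhedral mappings (see ⁽⁶⁾) and under Slater's condition. We assume neither. Lower semicontinuity without a rate is classical for analytic convex systems ⁽⁷⁾. Tseng ⁽⁸⁾ applied Hoffman's inequality to separable constraints to exclude a duality gap, and the second part of Lemma 2 uses a related device. The cone condition resembles Brown's property (P) in the theory of metric projections ⁽⁹⁾.

**I. Problem C.** Find $\max\,(c,x)$ subject to $f_j(x)\le0$, $j=1,\dots,l$, where $c\ne0$ and the $f_j$ are convex and differentiable on $R^n$. A linear equation is written as two inequalities.

Split the indices into disjoint sets $S_0$ and $S$. Put $M=\{x\mid f_j(x)\le0,\ j\in S\}$ and $a^+=\max(a,0)$.

**Problem C₁.** Find $\sup_{x\in M}F(x,K)$, where

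$$F(x,K)=(c,x)-\Phi(x,K),\qquad \Phi(x,K)=\sum_{S_0}K_j\,[f_j^+(x)]^2,\qquad K_j>0 .$$

Let $\tilde m$, $\tilde m_1(K)$ be the optimal values of the two problems and $\widetilde M$, $\widetilde M_1(K)$ their optimal sets. We assume throughout that $\widetilde M\ne\emptyset$, and put

$$\Delta(K)=\tilde m_1(K)-\tilde m\ge0,\qquad \gamma(x)=(c,x)-\tilde m .$$

The square is increasing and strictly convex on $[0,\infty)$. Hence the numbers $f_j^+(x)$, and with them $\gamma(x)$, are the same at all points of $\widetilde M_1(K)$.

A multiplier vector is a vector $u^0\ge0$ such that

$$\gamma(x)\le\sum_j u_j^0f_j(x)\qquad (x\in R^n). \tag{1}$$

If one exists, then $\Delta(K)\le\sum_{S_0}(u_j^0)^2/(4K_j)$. This is Eremin's estimate, and it follows from (1) and the inequality $us-Ks^2\le u^2/(4K)$.

**Definition.** A convex differentiable function $f$ satisfies the *cone condition* at $\tilde x$ if for every vector $d\neq0$ there is $\eta>0$ such that

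$$(\nabla f(\tilde x+th)-\nabla f(\tilde x),\,d)\ge0\qquad\text{for } 0<t<\eta,\ |h-d|<\eta . \tag{2}$$

Let $\mathcal D$ be the class of functions that satisfy it at every point.

For $h=d$, inequality (2) holds for every convex function. The condition asks that it persist in a narrow cone about the ray. It does not require $f$ to grow.

**Lemma 1.** *The class $\mathcal D$ contains all convex differentiable functions of one variable and all $C^2$ functions with positive definite Hessian. It is closed under nonnegative linear combinations, affine substitutions, and the operation $f\mapsto\varphi(f)$ with $\varphi$ convex, differentiable and nondecreasing.*

Proof. In one variable, (2) is the monotonicity of the derivative. For a $C^2$ function, the left side of (2) divided by $t$ tends to $(\nabla^2f(\tilde x)d,d)$ as $t\to0$, $h\to d$. Nonnegative combinations clearly preserve (2). For $f(Ax+a)$, use (2) with the vector $Ad$; if $Ad=0$, the left side vanishes.

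Finally, let $\alpha=(\nabla f(\tilde x),d)$ and $x=\tilde x+th$. If $\alpha\ne0$ and $\eta$ is small, then $f(x)-f(\tilde x)$ has the sign of $\alpha$. So in all cases

$$\varphi'(f(x))(\nabla f(x),d)\ge\varphi'(f(x))\,\alpha\ge\varphi'(f(\tilde x))\,\alpha .$$

The lemma is proved.

In particular, $\mathcal D$ contains every function

$$f(x)=(a,x)+\beta+\sum_i\varphi_i((a_i,x)), \tag{3}$$

where the sum is finite and the $\varphi_i$ are convex and differentiable. Examples are convex quadratic functions, sums of exponentials, and sums $\sum|(a_i,x)-\beta_i|^p$ with $p>1$. The $\varphi_i$ may be arbitrarily flat.

**Theorem 1.** *Let all $f_j$ satisfy the cone condition at $\tilde x\in\widetilde M$. Then $\Delta(K)\to0$ as $\kappa\to\infty$, and there are $C_0$, $\kappa_0$ such that for every $K$ with $\kappa\ge\kappa_0$:*

1) *$\widetilde M_1(K)\neq\emptyset$;*

2) *$\Delta(K)/|c|\le\operatorname{dist}(\tilde x,\widetilde M_1(K))\le C_0\,\Delta(K)$;*

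3) *if a multiplier vector $u^0$ exists, then*

$$\operatorname{dist}(\tilde x,\widetilde M_1(K))\le C_0\sum_{S_0}\frac{(u_j^0)^2}{4K_j}.$$

*If all $f_j$ have the form (3), one may take any $C_0>2H$, where $H$ is a Hoffman constant of the matrix with rows $-c$, $\nabla f_j(\tilde x)$ and $\pm a_i$.*

Here a Hoffman constant of $A$ is a number $H$ such that $\operatorname{dist}(z,\{y\mid Ay\le b\})\le H\max_i(Az-b)_i^+$ for all $z$ and all consistent systems $Ay\le b$. Every matrix has one ⁽²⁾. Assertions 1) and 2) require no regularity condition.

The proof rests on the following lemma. For functions $g_1,\dots,g_p$, put

$$G(b)=\{x\mid g_j(x)\le b_j,\ j=1,\dots,p\},\qquad r(b)=\max_j\,(g_j(\tilde x)-b_j)^+ .$$

**Lemma 2.** *If all $g_j$ satisfy the cone condition at $\tilde x$, there are $C,\delta>0$ such that*

$$\operatorname{dist}(\tilde x,G(b))\le C\,r(b)\qquad\text{whenever } G(b)\ne\emptyset,\ r(b)\le\delta. \tag{4}$$

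*If all $g_j$ have the form (3), then $C$ may be any number larger than a Hoffman constant $H$ of the matrix with rows $\nabla g_j(\tilde x)$ and $\pm a_i$.*

Proof. Assume $\tilde x=0$ and $g_j(0)=0$, and put $\rho(b)=\operatorname{dist}(0,G(b))$. If (4) fails, there are $b^k$ with $G(b^k)\ne\emptyset$ for which the positive numbers $r_k=r(b^k)$ and $\rho_k=\rho(b^k)$ satisfy $r_k\to0$ and $r_k/\rho_k\to0$.

We may also assume $\rho_k\to0$. Indeed, the function $t\mapsto\rho(tb^k)$ is finite, convex and lower semicontinuous on $[0,1]$. It is therefore continuous there, and it vanishes at $0$. If $\rho_k>\sqrt{r_k}$, replace $b^k$ by a vector $tb^k$ with $\rho(tb^k)=\sqrt{r_k}$. The new ratio $r/\rho$ is at most $\sqrt{r_k}$.

Let $x_k$ be the point of $G(b^k)$ nearest to $0$. Passing to a subsequence, let $x_k/\rho_k\to d$. Then $g_j(x_k)/\rho_k\to\alpha_j=(\nabla g_j(0),d)$. For large $k$ there are two cases.

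- If $\alpha_j<0$, then $g_j(x_k)<-r_k\le b_j^k$, so the $j$-th inequality is strict at $x_k$.
- If $\alpha_j\ge0$, then (2) gives $(\nabla g_j(x),d)\ge0$ for all $x$ near $x_k$.

In both cases $g_j(x_k-sd)\le b^k_j$ for small $s>0$. But $(x_k,d)>0$, so $x_k-sd$ is nearer to $0$ than $x_k$. This contradiction proves (4).

Now let the $g_j$ have the form (3), and put $\psi_j(y)=g_j(y)-(\nabla g_j(0),y)$. Each $\psi_j$ is a sum of convex functions of the forms $(a_i,y)$, each term having its minimum at zero. Let $x$ be the point of $G(b)$ nearest to $0$. Consider the linear system in $y$

$$(\nabla g_j(0),y)\le b_j-\psi_j(x),\qquad \min\{0,(a_i,x)\}\le(a_i,y)\le\max\{0,(a_i,x)\}.$$

It has the solution $x$. Every solution satisfies $\psi_j(y)\le\psi_j(x)$ and therefore lies in $G(b)$. The origin violates the system by at most $r(b)+\max_j\psi_j(x)$. By (4) and differentiability, $\psi_j(x)=o(r(b))$. Hence $\rho(b)\le(H+o(1))\,r(b)$ as $r(b)\to0$. The lemma is proved.

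Proof of Theorem 1. Apply Lemma 2 to $f_1,\dots,f_l$ and $-(c,\cdot)$. Let $x\in M$ and $0\le\gamma(x)\le\delta$. The system $f_j(y)\le f_j^+(x)$, $(c,y)\ge(c,x)$ has the solution $x$, and $\tilde x$ violates it by $\gamma(x)$. So there is a point $y$ with

$$y\in M,\qquad f_j^+(y)\le f_j^+(x),\qquad \gamma(y)\ge\gamma(x),\qquad |y-\tilde x|\le C\gamma(x). \tag{5}$$

In particular, $F(y,K)\ge F(x,K)$ for every $K$. Convexity also gives, for every $x$,

$$\Phi(\tilde x+t(x-\tilde x),K)\le t^2\,\Phi(x,K)\qquad(0\le t\le1). \tag{6}$$

Fix $0<\varepsilon\le\delta$. The compact set $\{y\in M\mid\gamma(y)\ge\varepsilon,\ |y-\tilde x|\le C\varepsilon\}$ contains no feasible point of problem C. Hence $\sum_{S_0}(f_j^+)^2\ge\sigma$ on it for some $\sigma>0$. By (5), $\Phi(x,K)\ge\kappa\sigma$ for all $x\in M$ with $\gamma(x)=\varepsilon$. By (6), if $x\in M$, $\gamma(x)\ge\varepsilon$ and $\kappa>\varepsilon/\sigma$, then

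$$F(x,K)-\tilde m\le\gamma(x)-\kappa\sigma\,\gamma(x)^2/\varepsilon^2<0 .$$

For such $\kappa$, every $x\in M$ with $F(x,K)\ge\tilde m$ therefore has $0\le\gamma(x)<\varepsilon$. Thus $\Delta(K)\le\varepsilon$. By (5), the supremum in C₁ may be taken over the compact set $\{y\in M\mid |y-\tilde x|\le C\varepsilon\}$, which proves 1).

Let $x\in\widetilde M_1(K)$, $\gamma=\gamma(x)$ and $\Phi=\Phi(x,K)$. By (6) and optimality, $t\gamma-t^2\Phi\le\gamma-\Phi$ on $[0,1]$, whence $\gamma\ge2\Phi$. Since $\Delta(K)=\gamma-\Phi$, we obtain

$$\Delta(K)\le\gamma(x)\le2\Delta(K). \tag{7}$$

The left inequality gives the lower estimate in 2). The point $y$ from (5) is also optimal in C₁, which gives the upper estimate with $C_0=2C$. Assertion 3) follows from Eremin's estimate, and the last statement from the second part of Lemma 2. The theorem is proved.

In the two corollaries, assume that all $f_j\in\mathcal D$, that a multiplier vector exists, and that $\tilde x\in\widetilde M$.

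**Corollary 1.** *If C₁ has a unique optimal point $\bar x(K)$ for large $\kappa$, then $|\bar x(K)-\tilde x|=O(1/\kappa)$, uniformly in the ratios of the $K_j$.*

This covers the minimization of any strictly convex $f_0\in\mathcal D$, however flat. One maximizes $-t$ and keeps $f_0(x)-t\le0$ among the constraints defining $M$.

**Corollary 2.** *For every sufficiently small $b$ for which the system $f_j(x)\le b_j$ is consistent, the maximum of $(c,x)$ over its solutions is attained within $O(|b|)$ of $\tilde x$.*

Indeed, by (1) the supremum $m(b)$ is at most $\tilde m+(u^0,b)$. Apply Lemma 2 to the system $f_j(x)\le b_j$, $(c,x)\ge m(b)-\varepsilon$, and let $\varepsilon\to0$.

**II. The choice of an optimal point.** Uniqueness cannot simply be dropped from Corollary 1. Consider the problem of maximizing $y$ subject to

$$y+(x_0-y)^2\le0,\qquad x_i^2-x_{i-1}\le0\quad(i=1,\dots,k).$$

Slater's condition holds (take $y=-1/4$ and all $x_i=1/8$), and $\widetilde M=\{0\}$. If all constraints are penalized with coefficient $\kappa$, then $\widetilde M_1(K)$ is given by $y=x_0=1/(2\kappa)$ and $x_i^2\le x_{i-1}$. This set contains a point with $x_k=(2\kappa)^{-1/2^k}$.

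A good point can nevertheless be selected without knowing $\widetilde M$. Call $x$ a *center* of a compact convex set $X$ if the vector $(f_1(x),\dots,f_l(x))$, arranged in nonincreasing order, is lexicographically least over $X$. Centers exist by compactness. This is the construction used for Schmeidler's nucleolus ⁽¹⁰⁾.

Following ⁽¹¹⁾, call a convex function *faithfully convex* if it is affine on a segment only when it is affine on the whole line through that segment. All analytic convex functions have this property.

**Theorem 2.** *Let $\widetilde M$ be bounded, and let all $f_j\in\mathcal D$ be faithfully convex. Then $\widetilde M$ has a unique center $x^*$, and there is $C_1$ such that for all large $\kappa$:*

1) *$\widetilde M_1(K)$ is compact and has a unique center $x^*(K)$;*

2) *$|x^*(K)-x^*|\le C_1\Delta(K)$.*

Proof. Write $\Delta=\Delta(K)$. Since $f_j^+$ and $\gamma$ are constant on $\widetilde M_1(K)$, that set is the solution set of a system

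$$f_j(x)\le b_j\quad(j=1,\dots,l),\qquad \gamma(x)\ge\gamma_0, \tag{8}$$

where $b_j\ge0$ and, by (7), $\gamma_0\le2\Delta$. It has the same recession directions as $\widetilde M$, so it is compact.

For a set $E$ of indices, let $N_E$ be the subspace of directions along which $(c,\cdot)$ and all $f_j$, $j\in E$, are everywhere constant. If these functions are constant on a convex set $X$, then $X-X\subset N_E$. This follows from faithful convexity, because a finite convex function that is constant on one line is constant on every parallel line. When $E$ contains all indices, $N_E=\{0\}$, since $\widetilde M$ is bounded. For every other $E$, put $g_E=\max_{j\notin E}f_j$. Comparison of the ordered vectors gives the following rule.

(∗) If $x,y\in X$, $f_j(x)=f_j(y)$ for $j\in E$, and $g_E(y)<g_E(x)$, then $x$ is not a center of $X$.

Let $X_0$ be $\widetilde M$ or $\widetilde M_1(K)$. Given $X_s$, let $E_s$ be the set of $j$ for which $f_j$ is constant on $X_s$. If some index is missing from $E_s$, let $\tau_s$ be the minimum of $g_{E_s}$ on $X_s$, and let $X_{s+1}$ be the set where it is attained.

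Some $f_j$ with $j\notin E_s$ equals $\tau_s$ throughout $X_{s+1}$. Otherwise an average of finitely many points of $X_{s+1}$ would have $g_{E_s}<\tau_s$. So the sets $E_s$ strictly increase, and after at most $l$ steps $X_s$ is a single point. By (∗), every center of $X_0$ lies in all $X_s$. This proves uniqueness.

Next, $x^*$ minimizes each $g_E$ on $x^*+N_E$. Indeed, a point there with a smaller value of $g_E$ would belong to $\widetilde M$ and contradict (∗). Hence $g_E$ has a subgradient $p_E$ at $x^*$ that is orthogonal to $N_E$. These finitely many vectors do not depend on $K$.

Now take $X_0=\widetilde M_1(K)$. We show by induction that $X_s$ is given by a system (8) with $b_j\ge f_j(x^*)-O(\Delta)$, the constants being independent of $K$. This holds for $s=0$. If it holds for $s$, Lemma 2 gives a point $y\in X_s$ with $|y-x^*|=O(\Delta)$. If the construction has not ended, put $E=E_s$. For $x\in X_s$ we have $x-y\in N_E$, so

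$$g_E(x)\ge g_E(x^*)+(p_E,x-x^*)=g_E(x^*)+(p_E,y-x^*)\ge g_E(x^*)-O(\Delta).$$

Thus $\tau_s\ge f_j(x^*)-O(\Delta)$ for $j\notin E$. The system for $X_{s+1}$ is obtained by replacing $b_j$ with $\min(b_j,\tau_s)$ for these $j$, which completes the induction. At the last step $y=x^*(K)$, and 2) follows.

**Corollary 3.** *For every problem with convex quadratic constraints, a nonempty bounded optimal set and a multiplier vector, $|x^*(K)-x^*|=O(1/\kappa)$.*

**III. Necessity of the cone condition.** No further function can be added to $\mathcal D$ without losing Theorem 1.

**Theorem 3.** *Let a convex differentiable function $f$ violate the cone condition at $\tilde x$. Then there is a problem C in the variables $(x,t)$, with the constraint $f(x)-t\le0$ and all other constraints linear, such that:*

1) *the point $\tilde z=(\tilde x,f(\tilde x))$ is optimal, Slater's condition holds, and the gradients of the constraints active at $\tilde z$ are linearly independent;*

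2) *for a suitable $S_0$ and a sequence of vectors $K$ with $\kappa\to\infty$ and $K_i/K_j\to1$, problem C₁ is solvable and $\kappa\operatorname{dist}(\tilde z,\widetilde M_1(K))\to\infty$.*

Proof. Assume $\tilde x=0$ and $f(0)=0$, and put $\psi(x)=f(x)-(\nabla f(0),x)\ge0$. Since (2) fails, there are a unit vector $d$ and points $x_k=s_kd+p_k$ with

$$p_k\perp d,\qquad 0<s_k<1,\qquad s_k\to0,\qquad |p_k|/s_k\to0,\qquad(\nabla\psi(x_k),d)<0 .$$

Convexity implies $p_k\ne0$, so we may assume $p_k/|p_k|\to w$. Choose a basis $e_1,\dots,e_{n-1}$ of $d^\perp$ with $(e_i,w)=1$. Consider the problem

$$\max\Big[\sum_i(e_i,x)+(\nabla f(0),x)-t\Big],\qquad f(x)-t\le0,\quad(d,x)\le1,\quad(e_i,x)\le0 .$$

It has property 1). Penalize the constraints $(e_i,x)\le0$. After elimination of $t$, problem C₁ consists in maximizing

$$\sum_i(e_i,x)-\psi(x)-\sum_iK_i[(e_i,x)^+]^2\qquad\text{over }(d,x)\le1. \tag{9}$$

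Let $z_k$ minimize $\psi$ on the half-line $\{p_k+sd\mid s\le1\}$. Since $(\nabla\psi(x_k),d)<0$, minimizers exist and all have $s>s_k$. The $z_k$ are bounded, and $\psi(z_k)\le\psi(p_k)\to0$. So their limit points minimize $\psi$, and $\nabla\psi(z_k)\to0$. Write

$$\nabla\psi(z_k)=\sum_i\alpha_i^ke_i+\beta_kd,\qquad\text{and put}\qquad K_i^k=\frac{1-\alpha_i^k}{2(e_i,p_k)} .$$

Then $K_i^k|p_k|\to1/2$ for each $i$. With these coefficients, the gradient of (9) at $z_k$ is $-\beta_kd$. Here $\beta_k\le0$, and $\beta_k=0$ unless $(d,z_k)=1$. Hence $z_k$ is optimal.

Every optimal point has the same positive residuals $(e_i,x)=(e_i,p_k)$. It therefore lies on the half-line and minimizes $\psi$ there, so its norm exceeds $s_k$. Since $s_k/|p_k|\to\infty$, the theorem is proved.

Convex polynomials of degree at most two belong to $\mathcal D$, and there are none of degree three. In degree four the loss can already be exponential.

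**Theorem 4.** *For every $k\ge1$ there is a problem C in $2k+1$ variables, with convex polynomial constraints of degree at most four, such that:*

1) *$\widetilde M=\{0\}$, Slater's condition holds, and the gradients of the constraints at $0$ are linearly independent;*

2) *when its single linear constraint is penalized with coefficient $\kappa$, problem C₁ has a unique optimal point, whose norm is of exact order $\kappa^{-(2/3)^k}$.*

Proof. Put $q(s,x)=s^2-s^2x+(s^2+x^2)^2$. Then $q\ge s^4+x^4$. Since $2-2x+4x^2\ge7/4$, we have

$$\nabla^2q\succeq\begin{pmatrix}7/4&-2s\\-2s&4(s^2+x^2)\end{pmatrix}.$$

This matrix is positive definite away from the origin, so $q$ is strictly convex. Maximize $x_0-t_1$ subject to

$$x_0\le0,\qquad q(x_{i-1},x_i)+t_{i+1}^4-t_i\le0\quad(i=1,\dots,k),$$

where $t_{k+1}=0$. Define $Q_{k+1}=0$ and $Q_i=q(x_{i-1},x_i)+Q_{i+1}^4$. For fixed $x$ the least feasible $t_1$ is $Q_1$, and it forces $t_i=Q_i$ for all $i$. The function $Q_1$ is strictly convex, coercive, and positive away from $0$. So $\widetilde M=\{0\}$, and the rest of 1) is immediate.

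Problem C₁ reduces to maximizing $x_0-\kappa(x_0^+)^2-Q_1$. The maximizer is unique and satisfies $Q_1\le1/(4\kappa)$, so it tends to $0$. Stationarity in $x_0$ then gives $2\kappa x_0\to1$.

At the optimum, $(x_i,\dots,x_k)$ minimizes $Q_i$ for the given $x_{i-1}$. Consequently $Q_{i+1}\le q(x_i,0)=O(x_i^2)$, and the equation $\partial Q_i/\partial x_i=0$ reads

$$x_{i-1}^2(1-4x_i)=4x_i^3+O(x_i^6).$$

By induction, $x_i>0$ and $x_i\sim(x_{i-1}^2/4)^{1/3}$. Thus $x_i$ has exact order $\kappa^{-(2/3)^i}$. Since $t_i=O(|x|^2)$, assertion 2) follows.

**IV. The method of multipliers.** Lemma 2 also applies when the coefficient is fixed and the penalty is shifted. Let $S=\emptyset$, $\kappa>0$ and $v^1\ge0$. Let $X^k$ be the set of maximizers of

$$(c,x)-\frac1{4\kappa}\sum_j\big[(v_j^k+2\kappa f_j(x))^+\big]^2,$$

and put $v_j^{k+1}=(v_j^k+2\kappa f_j(x))^+$ for $x\in X^k$. As before, this value does not depend on the choice of $x$. Rates for the multipliers and residuals are known under quadratic growth of the dual problem ⁽¹²⁾. For the points, rates are usually obtained from second-order conditions or, in conic problems, from strict complementarity ⁽¹³⁾.

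**Theorem 5.** *Suppose that a multiplier vector exists and that the sets $X^k$ are nonempty. Let the $f_j$ satisfy the cone condition at $\tilde x\in\widetilde M$ and have Lipschitz gradients near $\tilde x$. Then $\operatorname{dist}(\tilde x,X^k)=O(\theta^k)$ for some $\theta\in(0,1)$.*

Proof. Let $U$ be the set of multiplier vectors, $e_k=\operatorname{dist}(v^k,U)$, and $b^k=(v^{k+1}-v^k)/(2\kappa)$. The passage from $v^k$ to $v^{k+1}$ is a proximal step for the dual problem ⁽¹⁴⁾, so

$$|v^{k+1}-u|^2+|v^{k+1}-v^k|^2\le|v^k-u|^2\qquad(u\in U). \tag{10}$$

Hence the $v^k$ are bounded and $b^k\to0$. The set $X^k$ is given by system (8) with $b=b^k$, where $\gamma_0\le(u^0,b^k)$ by (1). For large $k$, Lemma 2 yields $y^k\in X^k$ with $|y^k-\tilde x|=O(|b^k|)$.

Stationarity at $y^k$ gives

$$c=\sum_j v_j^{k+1}\nabla f_j(y^k)=\sum_j v_j^{k+1}\nabla f_j(\tilde x)+O(|b^k|).$$

If $v_j^{k+1}>0$, then $f_j(y^k)=b_j^k$. So for large $k$ we have $v_j^{k+1}=0$ whenever $f_j(\tilde x)<0$. The set $U$ is defined by the linear conditions $u\ge0$, $\sum u_j\nabla f_j(\tilde x)=c$, and $u_j=0$ whenever $f_j(\tilde x)<0$. Hoffman's inequality therefore gives $e_{k+1}\le L|v^{k+1}-v^k|$ for large $k$, with a constant $L>0$.

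By (10), $(1+L^{-2})\,e_{k+1}^2\le e_k^2$ and $2\kappa|b^k|\le e_k$. Thus $|y^k-\tilde x|$ is bounded by a decreasing geometric progression. The theorem is proved.

**Remark.** If the subproblems have unique solutions, Theorem 5 gives geometric convergence of the iterates themselves, for every fixed $\kappa>0$. The constants in Theorems 1, 2 and 5 depend on the problem and on the optimal point. We have made only $C_0$ explicit, and only for functions of the form (3).
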